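# Making Right Decisions by Counting Wrong Pairs

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main theorem of Benade, Kahng, and Procaccia on selecting alternatives under adversarial noise. Suppose that the votes are within average Kendall tau or footrule distance $t$ of a true ranking. We show that there is a subset of $z$ alternatives whose best member has average position at most $1+2\sqrt{t/z}$ over the feasible true rankings. The proof counts the alternatives that beat a random subset, treats both distances together, and relies on no earlier result.

## 1 INTRODUCTION

Computational social choice is often asked to help a small group discover something that none of its members knows for sure. Think of a laboratory that can afford to test three of twenty compounds. The compounds have a true ranking by efficacy, each researcher submits a guess at that ranking, and the laboratory hopes that the best of its three choices is near the top.

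The classical treatment of such problems, which goes back to Condorcet [Young, 1988], assumes that mistakes follow a known random process. Procaccia et al. [2012] study the selection of subsets in that framework. Here we consider a model in which the mistakes are arbitrary and only their average size is bounded.

### 1.1 The Average-Loss Approach

In the model of Procaccia et al. [2016], a ranking is a *feasible* ground truth if its average distance from the votes is at most $t$. Benade et al. [2017] evaluate a subset of alternatives by its *average loss*: the position of its best member, averaged over the feasible ground truths. Their main result (Theorems 4.5 and 4.7 of their paper) is that some subset of size $z$ has average loss $O(\sqrt{t/z})$, under the footrule distance and under the Kendall tau (KT) distance.

Their proof, the only one we know of, samples $z$ alternatives from the top $\sqrt{tz}$ positions of a reference ranking. It then determines the worst way for a ground truth to displace that prefix. It has five ingredients:

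1. A reference ranking within distance $2t$ of all feasible ground truths, due to Procaccia et al. [2016].
2. The distribution of the minimum of a random subset, whose mean is computed through a binomial identity.
3. An extremal lemma on monotone sequences, which shows that the worst displacement shifts the whole prefix equally.
4. An exchange argument, carried out separately for each distance, which reduces to ground truths that keep the prefix in order.
5. The inequality of Diaconis and Graham [1977], which handles the KT distance.

### 1.2 Our Approach and Results

We also sample from a prefix, but we never look for the worst displacement. The loss of a subset is one more than the number of alternatives that beat all of its members, and we bound this number directly. An unselected alternative inside the prefix beats the sample with probability $1/(z+1)$. An alternative outside the prefix must at least beat *the first alternative sampled*, and the reference ranking orders that pair wrongly.

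The resulting bound does not depend on the order within the prefix, so ingredients 2–4 are unnecessary. It is linear in the distance, so a random vote can serve as the reference ranking, which removes ingredient 1. Finally, it involves only pairs that cross the boundary of the prefix. Both distances bound the number of these pairs directly, which removes ingredient 5.

In Section 3, we carry out this count and obtain the bound $1+2\sqrt{t/z}$ for all values of the parameters. Like the original result, it holds for any distribution over the feasible ground truths. Since every loss is at least 1, the expression $O(\sqrt{t/z})$ must be read either with an additive constant or with $t\ge z$, as the original sampling step presupposes. For $t\ge z$ our bound is at most $3\sqrt{t/z}$.

In Section 4, which is not needed for the main theorem, we show that the count gives away little. It is exact for a single winner under the footrule distance when $t$ is a perfect square, and it has the right order of magnitude if arbitrary distributions are allowed.

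Several ideas are borrowed. Sampling from a prefix of length about $\sqrt{tz}$, and then fixing a subset by averaging, are due to Benade et al. [2017]. They also average over the votes when the output is a ranking (their Theorem 3.2). The symmetry behind the probability $1/(z+1)$ is folklore and is used, for example, in the study of stable lotteries [Cheng et al., 2019]. Munagala et al. [2021] relate the same loss to how often an alternative beats an entire committee. Equation (1) below is the classical rank-sum identity of Mann and Whitney [1947]. Our contribution is the analysis in Lemma 3.1 and the shorter proof that results.

## 2 PRELIMINARIES

There are $m$ alternatives, which form a set $A$. A *ranking* is a bijection $\sigma:A\to[m]=\{1,\dots,m\}$. We say that $a$ *beats* $b$ in $\sigma$, written $a\succ_\sigma b$, if $\sigma(a)<\sigma(b)$. We use two distances between rankings:

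- The *KT distance* is $d_{KT}(\sigma,\tau)\triangleq|\{(a,b): a\succ_\sigma b \text{ and } b\succ_\tau a\}|$.
- The *footrule distance* is $d_{FR}(\sigma,\tau)\triangleq\sum_{a\in A}|\sigma(a)-\tau(a)|$.

Given a *profile* of votes $\pi=(\sigma_1,\dots,\sigma_n)$, a distance $d$, and a number $t\ge 0$, the set of feasible ground truths is

$$\mathcal B_t(\pi)\triangleq\Big\{\tau:\ \frac1n\sum_{i=1}^n d(\sigma_i,\tau)\le t\Big\}.$$

By assumption it contains the true ranking, so it is nonempty.

The *loss* of a nonempty subset $Z\subseteq A$ in $\tau$ is $\ell(Z,\tau)\triangleq\min_{a\in Z}\tau(a)$. Its *average loss* is the mean of $\ell(Z,\tau)$ over $\tau\in\mathcal B_t(\pi)$.

## 3 RETURNING THE RIGHT ALTERNATIVES, BY COUNTING

For $T\subseteq A$ and a ranking $\tau$, call a pair *wrong* if it consists of a member of $T$ and a nonmember that beats it. The number of wrong pairs is

$$w(T,\tau)\triangleq|\{(a,b)\in T\times(A\setminus T):\ b\succ_\tau a\}|.$$

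Our only lemma makes no reference to a distance.

**Lemma 3.1.** *Fix a ranking $\tau$ and a set $T\subseteq A$ of size $k\ge z\ge 1$. If $Z$ is a uniformly random subset of $T$ of size $z$, then*

$$\mathbb E[\ell(Z,\tau)]\le 1+\frac{k-z}{z+1}+\frac{w(T,\tau)}{k}.$$

*Proof.* List $T$ in uniformly random order as $x_1,\dots,x_k$, and let $Z=\{x_1,\dots,x_z\}$. Then $\ell(Z,\tau)-1$ is the number of alternatives that beat every member of $Z$ in $\tau$. They are of two kinds.

*Inside $T$.* For each of the $k-z$ indices $j>z$, the alternative $x_j$ beats all of $Z$ exactly when it is the best of $x_1,\dots,x_z,x_j$. By symmetry, this has probability $1/(z+1)$.

*Outside $T$.* An alternative that beats all of $Z$ beats $x_1$. Since $x_1$ is uniform on $T$, the expected number of alternatives outside $T$ that beat $x_1$ is $w(T,\tau)/k$. □

We now apply the lemma to the top alternatives of a random vote.

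**Theorem 3.2.** *Let $d\in\{d_{KT},d_{FR}\}$ and $z\in[m]$, and let $\pi$ be a profile with $\mathcal B_t(\pi)\neq\emptyset$. Then some subset of size $z$ has average loss at most $1+2\sqrt{t/z}$. More generally, for every distribution $\mu$ on $\mathcal B_t(\pi)$, some subset of size $z$ has expected loss at most $1+2\sqrt{t/z}$ under $\mu$.*

*Proof.* Let $k=\min\{m,\ z+\lfloor\sqrt{tz}\rfloor\}$. Choose a vote $\sigma$ from $\pi$ uniformly at random, let $T$ consist of its top $k$ alternatives, and let $Z$ be a uniformly random subset of $T$ of size $z$. Fix $\tau\in\mathcal B_t(\pi)$.

We claim that $w(T,\tau)\le d(\sigma,\tau)$. For the KT distance this holds because $\sigma$ and $\tau$ disagree on every wrong pair. For the footrule distance, note that the position of $a\in T$ in $\tau$ is its rank within $T$ plus the number of nonmembers that beat it. The ranks within $T$ sum to $1+\dots+k=\sum_{a\in T}\sigma(a)$, so

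$$w(T,\tau)=\sum_{a\in T}\big(\tau(a)-\sigma(a)\big),\tag{1}$$

which is at most $d_{FR}(\sigma,\tau)$.

As $\tau$ is feasible, the claim gives $\mathbb E[w(T,\tau)]\le t$. Applying Lemma 3.1 to each vote and averaging, we obtain

$$\mathbb E[\ell(Z,\tau)]\le 1+\frac{k-z}{z+1}+\frac{\mathbb E[w(T,\tau)]}{k}\le 1+2\sqrt{t/z}.\tag{2}$$

Each of the two fractions is indeed at most $\sqrt{t/z}$. For the first, $k-z\le\sqrt{tz}$. For the second, either $k\ge\sqrt{tz}$, or $k=m$ and there are no wrong pairs.

Since (2) holds for every feasible $\tau$, it also holds when $\tau$ is drawn from $\mu$ independently of $Z$. Some outcome of $Z$ therefore has expected loss at most $1+2\sqrt{t/z}$ under $\mu$. Taking $\mu$ to be uniform gives the first statement. □

## 4 RETURNING THE RIGHT ALTERNATIVES, AT BEST

Comparing the alternatives outside $T$ with just one member of $Z$ may look wasteful. We give two settings in which the resulting bound is tight.

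### 4.1 A Single Winner

For the footrule distance and $z=1$, Lemma 3.1 yields the exact worst case at square values of $t$. The matching profile is the one used by Benade et al. [2017, Theorem 4.8].

**Theorem 4.1.** *Let $d=d_{FR}$ and $t=s^2$ for a positive integer $s$. Whenever $\mathcal B_t(\pi)\ne\emptyset$, some alternative has average position at most $\sqrt t+1/2$ in $\mathcal B_t(\pi)$. For $m=2s$, there is a profile for which every alternative has exactly this average position.*

*Proof.* The upper bound is trivial if $m<s$. Otherwise, repeat the proof of Theorem 3.2 with $z=1$ and $k=s$. The displacements $\tau(a)-\sigma(a)$ sum to zero over $A$, so the positive ones sum to $d_{FR}(\sigma,\tau)/2$. Equation (1) therefore gives $\mathbb E[w(T,\tau)]\le t/2$, and the middle expression in (2) is at most

$$1+\frac{s-1}{2}+\frac{s^2}{2s}=s+\frac12.$$

For the lower bound, let $\pi$ consist of a ranking of $2s$ alternatives and its reverse. Their distance is $2(1+3+\dots+(2s-1))=2t$, so both are feasible. Reversal preserves the footrule distance and exchanges the two votes, so it maps $\mathcal B_t(\pi)$ onto itself. It also sends position $p$ to $2s+1-p$. Hence every alternative has average position $s+1/2$. □

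### 4.2 Arbitrary Distributions

For every $z$, the second statement of Theorem 3.2 is tight up to a constant factor.

**Theorem 4.2.** *Let $d\in\{d_{KT},d_{FR}\}$, let $s$ and $z$ be positive integers, and set $m=2sz$ and $t=4s^2z$. There are a profile $\pi$ and a distribution on $\mathcal B_t(\pi)$ under which every subset of size $z$ has expected loss at least $1+\frac14\sqrt{t/z}$.*

*Proof.* Let all votes equal $\sigma$. Choose a uniformly random set $S$ of $s$ alternatives, and form $\tau$ from $\sigma$ by moving $S$ to the top, keeping the order within $S$ and within $A\setminus S$.

At most $sm$ pairs change order. Moreover, each member of $S$ moves at most $m$ positions, and every other alternative moves at most $s$ positions. Under either distance, then, $d(\sigma,\tau)\le 2sm=t$, so $\tau$ is feasible.

A fixed subset of size $z$ meets $S$ with probability at most $zs/m=1/2$. When it misses $S$, its loss is at least $s+1$. Its expected loss is thus at least $1+s/2=1+\frac14\sqrt{t/z}$. □

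## 5 DISCUSSION

We close with two remarks.

*Computation.* The randomized rule in the proof of Theorem 3.2 needs only $t$ and the top $k$ alternatives of one random voter. It does not compute $\mathcal B_t(\pi)$ or a central ranking. By (2), its guarantee holds in expectation for each feasible ranking, including the actual ground truth. The final passage to a fixed subset is an existence argument, as in the original proof.

*The uniform distribution.* For the average loss, Benade et al. [2017] prove a lower bound of $\Omega(\sqrt t/z)$, which is a factor of $\sqrt z$ below the upper bound. We do not close this gap, because the distribution in Theorem 4.2 is not uniform on $\mathcal B_t(\pi)$ in general. That theorem does show that any improvement in the order of the upper bound would have to use a property of the uniform distribution, which neither their proof nor ours does.
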